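\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\IND{{\mathbf 1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the positivity of ergodic sums\\ and the stability of the Lindley iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how rarely the partial sums $S_n$ of a centered stationary and ergodic sequence can be positive.
If the sums grow at most like $n^{H}$ and the sequence is not a coboundary, then the logarithmic averages of
$\PROB\{S_n>0\}$ are asymptotically at least $(1-H)/2$.
No mixing or moment condition is needed, and for $0<H<1$ the bound is attained by a $\pm1$ valued sequence.
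Three applications are given.
Spitzer's series criterion for the stability of the Lindley process holds for nonzero ergodic inputs whose mean exists,
and it can fail for $1$-dependent inputs without a mean.
The idle probability of a discrete-time queue is bounded below in terms of this series, with the optimal exponent.
Finally, the positivity parameters of $H$-self-similar processes with stationary increments fill exactly the interval
$[(1-H)/2,(1+H)/2]$.
\end{abstract}

\section{Introduction}

Let $\{Z_i\}_{-\infty}^{\infty}$ be a real valued stationary sequence, and put $S_n=Z_1+\dots+Z_n$.
The Lindley process $X_n=X_n(v)$ starts from $X_0=v\ge 0$ and follows the iteration
\begin{align}
\label{lin}
X_{n+1}=(X_n+Z_{n+1})^+ .
\end{align}
Our subject is \emph{Spitzer's series} and its partial sums,
\begin{align*}
A=\sum_{n=1}^{\infty}\frac{\PROB\{S_n>0\}}{n},
\qquad
A_N=\sum_{n=1}^{N}\frac{\PROB\{S_n>0\}}{n}.
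\end{align*}

In the classical theory the $Z_i$ are independent and identically distributed (i.i.d.).
By Spitzer \cite{Spi56}, $X_n(0)$ then has a limit distribution if and only if $A<\infty$,
and this distribution has mass $e^{-A}$ at zero;
see also Feller \cite{Fel71} and Theorem 4.1 in Diaconis and Freedman \cite{DiFr99}.
The proofs rest on rearranging or factorizing the increments, which is not possible under general dependence.

For stationary and ergodic inputs the usual condition is $\EXP\{Z_1\}<0$, see Loynes \cite{Loy62} and
Gy\"orfi and Morvai \cite{GyMo02}. It gives stability in the following sense, introduced by
Gy\"orfi, Lovas and R\'asonyi \cite{GLR}.

\begin{defin}
The iteration \eqref{lin} is strongly stable if some random initial value $V^*\geq 0$ makes $\{X_n(V^*)\}_0^\infty$
stationary and ergodic, and $X_n(V)-X_n(V^*)\to0$ almost surely (a.s.) for every random initial value $V\ge0$.
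\end{defin}

In Section 4 of \cite{GLR} the authors guess that $A<\infty$ remains sufficient in the ergodic case.
The first case to test is the critical one, $\EXP\{Z_1\}=0$, and it leads to a quantitative question
that we have not found in the literature:
\begin{quote}
\emph{How small can the probabilities $\PROB\{S_n>0\}$ be for a centered ergodic sequence, given the size of its partial sums?}
\end{quote}

The closest results known to us are of three kinds.
Kesten \cite{Kes75}, Atkinson \cite{Atk76} and Hal\'asz \cite{Hal76} studied the recurrence and the sign changes
of ergodic sums. Their theorems give no rate for $\PROB\{S_n>0\}$.
Aurzada, Guillotin-Plantard and P\`ene \cite{AGP18} estimated the probability that $S_1,\dots,S_n$ are all negative,
for general stationary increments. For i.i.d.\ increments such estimates can be transferred to $A_N$ by the
Sparre Andersen identity, but there is no such identity here.
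In the opposite direction, Thouvenot and Weiss \cite{ThWe12} showed that every law on $\R$ is the limit law of
suitably normalized ergodic sums, see also Aaronson and Weiss \cite{AaWe18}.

The aim of this paper is to answer the question with the sharp constant. Apart from coboundaries, which are easy to treat separately,
sums of size at most $n^{H+o(1)}$ satisfy
\begin{align}
\label{answer}
\frac{1-H}{2}\le\liminf_{N\to\infty}\frac{A_N}{\log N}\le\limsup_{N\to\infty}\frac{A_N}{\log N}\le\frac{1+H}{2},
\end{align}
and both bounds are attained.
For comparison, i.i.d.\ strictly stable increments of index $1/H\in(1,2]$ give the values in $[1-H,H]$.
Thus dependence can lower the smallest value by a factor of two, and by no more.
The proof replaces combinatorial identities by a spectral inequality that uses stationarity only.

The main results are stated and proved in Section \ref{sec2}, and Section \ref{sec3} shows that they are sharp.
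Section \ref{sec4} settles the guess of \cite{GLR}: it is true when $\EXP\{Z_1\}$ exists and $Z_1$ is not identically zero,
and it is false in general.
Section \ref{sec5} treats the idle probability of a queue, and Section \ref{sec6} treats self-similar processes.

\section{Signs of ergodic sums}\label{sec2}

We work on the canonical space $\Omega=\R^{\Z}$ with the shift $T$, so $Z_n=Z_0\circ T^n$.
Write $x^-=\max(-x,0)$ and $\sgn 0=0$. Put
\begin{align*}
g(x)=\frac2\pi\arctan x,
\qquad
w_n=w_{n,N}=\frac1n-\frac1N,\quad 1\le n\le N.
\end{align*}
Then $0\le w_n\le 1/n$ and $\sum_{n=1}^N w_n\ge\log N-1$.
We often use the fact that if a bounded sequence $e_n$ has Ces\`aro limit $c$, then
$\sum_{n\le N}e_n/n=(c+o(1))\log N$.

For $a\ll b$, the function $g(x/a)-g(x/b)$ is a smooth version of $\sgn(x)\IND_{\{a<|x|<b\}}$.
The next theorem therefore bounds the sign bias that the sums can accumulate while their size is between $a$ and $b$.

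\begin{theorem}
\label{key}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary. Then, for all $N\ge1$ and $0<a\le b$,
\begin{align}
\label{master}
\left|\sum_{n=1}^N w_n\,\EXP\{g(S_n/a)-g(S_n/b)\}\right|\le\log\frac ba .
\end{align}
\end{theorem}

The two tools in the proof are classical: the unitary operators associated with a cocycle (see e.g.\ Helson \cite{Hel86}),
and the spectral bound behind the $L^2$ theory of the ergodic Hilbert transform of Cotlar \cite{Cot55}.

\begin{proof}
For $\xi\in\R$, the operator $U_\xi f=e^{i\xi Z_1}\,f\circ T$ is unitary on $L^2(\PROB)$, and
$U_\xi^n1=e^{i\xi S_n}$. By the spectral theorem there is a probability measure $\sigma_\xi$ on $[0,2\pi)$ such that
\begin{align*}
\EXP\{e^{i\xi S_n}\}=\int e^{in\theta}\,\sigma_\xi(d\theta),\quad n\ge1.
\end{align*}
The polynomial
\begin{align*}
\sum_{n=1}^N w_n\sin n\theta=\sum_{n=1}^N\Big(1-\frac nN\Big)\frac{\sin n\theta}{n}
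\end{align*}
is a Fej\'er mean of the function $(\pi-\theta)/2$, $0<\theta<2\pi$.
The Fej\'er kernel is a probability density, so this polynomial is bounded by $\pi/2$ in absolute value.
Integrating it against $\sigma_\xi$ gives
\begin{align}
\label{sine}
\left|\sum_{n=1}^N w_n\,\EXP\{\sin(\xi S_n)\}\right|\le\frac\pi2,\quad \xi\in\R.
\end{align}
Now
\begin{align*}
g(x/a)-g(x/b)=\frac2\pi\int_0^\infty\sin(\xi x)\,\frac{e^{-a\xi}-e^{-b\xi}}{\xi}\,d\xi ,
\end{align*}
and the weight $(e^{-a\xi}-e^{-b\xi})/\xi$ is nonnegative with integral $\log(b/a)$.
Hence \eqref{master} follows from \eqref{sine} and Fubini's theorem.
\end{proof}

We call $\{Z_i\}$ a \emph{coboundary} if $Z_1=\Phi\circ T-\Phi$ a.s.\ for some measurable $\Phi:\Omega\to\R$.
The following dichotomy is known, cf.\ Schmidt \cite{Sch77} and Moore and Schmidt \cite{MoSc80}.
We include a short proof of the form that we need.

\begin{prop}
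\label{dich}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary and ergodic.
\begin{itemize}
\item[(i)] If it is not a coboundary, then $\PROB\{|S_n|\le K\}$ has Ces\`aro limit $0$ for every $K>0$.
\item[(ii)] If $Z_1=\Phi\circ T-\Phi$, and $\Phi'$ is an independent copy of $\Phi$, then
$\PROB\{S_n>0\}$ and $\PROB\{S_n\ge0\}$ have Ces\`aro limits $\PROB\{\Phi'>\Phi\}$ and
$\PROB\{\Phi'\ge\Phi\}$. The first is positive unless $Z_1=0$ a.s., and the second is at least $1/2$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The operator $Uf(\omega,x)=f(T\omega,x+Z_1(\omega))$ is unitary on $L^2(\Omega\times\R,\PROB\otimes dx)$.
For $f(\omega,x)=\IND_{\{|x|\le K\}}$,
\begin{align*}
\langle U^nf,f\rangle=\EXP\{(2K-|S_n|)^+\}\ge K\,\PROB\{|S_n|\le K\}.
\end{align*}
If the assertion fails for some $K$, then the mean ergodic theorem gives $h\ne0$ with $Uh=h$.
The integral $\int|h(\omega,x)|^2dx$ is $T$-invariant, so it is a.s.\ equal to a constant $m\in(0,\infty)$.
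Let $\Phi(\omega)$ be the smallest median of the probability density $|h(\omega,\cdot)|^2/m$.
Since $h(T\omega,\cdot)$ is the translate of $h(\omega,\cdot)$ by $Z_1(\omega)$, we get $\Phi\circ T=\Phi+Z_1$ a.s.

(ii) Here $S_n=\Phi\circ T^n-\Phi$. By the Glivenko--Cantelli theorem for ergodic sequences, a.s.
\begin{align*}
\frac1N\sum_{n=1}^N\IND_{\{\Phi\circ T^n>y\}}\to\PROB\{\Phi>y\}\quad\mbox{uniformly in }y,
\end{align*}
and likewise with $\ge$ in place of $>$. Substitute $y=\Phi$ and take expectations.
The last sentence of (ii) follows from the symmetry of $\Phi'-\Phi$, which vanishes a.s.\ only if $\Phi$ is constant.
\end{proof}

Our main result needs a bound on the negative parts of the sums only.

\begin{theorem}
\label{main}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary and ergodic, and is not a coboundary.
Suppose that $b_N\ge1$, $b_N/N\to0$, and
\begin{align}
\label{size}
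\sum_{n=1}^N\frac1n\,\EXP\{\min(1,S_n^-/b_N)\}=o\big(\log(N/b_N)\big).
\end{align}
Then
\begin{align*}
\liminf_{N\to\infty}\frac{A_N}{\log(N/b_N)}\ge\frac12 .
\end{align*}
\end{theorem}

\begin{proof}
Write $b=b_N$ and $\delta=b/N$, so $\delta\to0$.
We apply Theorem \ref{key} with $a=1$ to the stationary sequence $\{\delta-Z_i\}$, whose partial sums are
$\tilde S_n=\delta n-S_n$. (The added drift keeps these sums away from zero when $S_n\le 0$ and $n>1/\delta$.) This gives
\begin{align}
\label{step1}
\sum_{n=1}^N w_n\EXP\{g(\tilde S_n)\}\le\log b+\sum_{n=1}^N w_n\EXP\{g(\tilde S_n/b)\}.
\end{align}
The function $g$ is increasing, and $g(x)\le\min(1,x)$ for $x\ge0$. Therefore
\begin{align*}
g(\tilde S_n/b)\le \frac nN+\min(1,S_n^-/b),
\end{align*}
and by \eqref{size} the right-hand side of \eqref{step1} is at most $\log b+1+o(\log(1/\delta))$.

For the left-hand side, note that $1-g(x)=g(1/x)\le\min(1,1/x)$ for $x>0$, and that
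$\tilde S_n=\delta n+|S_n|$ when $S_n\le0$. Thus
\begin{align*}
1-g(\tilde S_n)\le2\cdot\IND_{\{S_n>0\}}+\min\Big(1,\frac1{\delta n+|S_n|}\Big).
\end{align*}
Put $e_n=\EXP\{\min(1,1/|S_n|)\}$. Since $e_n\le\PROB\{|S_n|\le K\}+1/K$ for every $K$,
Proposition \ref{dich} (i) shows that $e_n$ has Ces\`aro limit $0$. Hence
\begin{align*}
\sum_{n=1}^N\frac1n\EXP\Big\{\min\Big(1,\frac1{\delta n+|S_n|}\Big)\Big\}
\le\sum_{n\le1/\delta}\frac{e_n}{n}+\sum_{n>1/\delta}\frac1{\delta n^2}
=o(\log(1/\delta)).
\end{align*}
So the left-hand side of \eqref{step1} is at least $\log N-1-2A_N-o(\log(1/\delta))$.
As $\log N-\log b=\log(1/\delta)\to\infty$, the two estimates give $2A_N\ge(1-o(1))\log(1/\delta)$.
\end{proof}

\begin{corollary}
\label{corH}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary and ergodic, and is not a coboundary. Let $0\le H<1$.
If $S_n^-/n^h\to0$ in probability for every $h>H$, then the first inequality of \eqref{answer} holds.
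If $S_n/n^h\to0$ in probability for every $h>H$, then all of \eqref{answer} holds.
\end{corollary}

\begin{proof}
Take $b_N=N^h$ with $H<h<1$. The sum in \eqref{size} is at most
\begin{align*}
\sum_{n=1}^N\frac1n\EXP\{\min(1,S_n^-/n^h)\}=o(\log N).
\end{align*}
Theorem \ref{main} gives $\liminf A_N/\log N\ge(1-h)/2$, and we let $h\downarrow H$.
For the upper bound, apply this to $\{-Z_i\}$ and use $\PROB\{S_n>0\}\le1-\PROB\{S_n<0\}$.
\end{proof}

The next corollary requires no rate of convergence in the ergodic theorem.

\begin{corollary}
\label{cor0}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary and ergodic, $0<\EXP\{|Z_1|\}<\infty$ and $\EXP\{Z_1\}=0$.
Then $A=\infty$.
\end{corollary}

\begin{proof}
For coboundaries this follows from Proposition \ref{dich} (ii). Otherwise put
\begin{align*}
b_N=1+\sum_{n=1}^N\frac{\EXP\{S_n^-\}}{n}.
\end{align*}
The $L^1$ ergodic theorem gives $\EXP\{S_n^-\}=o(n)$, so $b_N=o(N)$.
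The sum in \eqref{size} is at most $1$. Hence Theorem \ref{main} applies, and $A_N\to\infty$.
\end{proof}

\begin{remark}
Exclude coboundaries. If $\EXP\{S_n^2\}=O(n)$, then every limit point of $A_N/\log N$ lies in $[1/4,3/4]$.
If $H=0$, then $A_N/\log N\to1/2$, without any symmetry assumption.
By the Denjoy--Koksma inequality, the latter case covers centered functions of bounded variation
over almost every rotation of the circle.
\end{remark}

\begin{remark}
Suppose that $\{Z_i\}$ is stationary and ergodic, and that $S_n/a_n$ converges in distribution to a random variable $\zeta$
with $\PROB\{\zeta=0\}=0$, where $a_n=n^{H+o(1)}$ and $0<H<1$. Then $\{Z_i\}$ is not a coboundary, and Corollary \ref{corH} gives
\begin{align*}
H\ge|\PROB\{\zeta>0\}-\PROB\{\zeta<0\}|.
\end{align*}
So, although every limit law can occur \cite{ThWe12}, the limit law restricts the normalization.
\end{remark}

\section{Sawtooth sums}\label{sec3}

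We now show that Corollary \ref{corH}, and with it the constant $1/2$ in Theorem \ref{main}, is optimal.
This remains so for $\pm1$ valued increments and a deterministic bound on the sums.

\begin{prop}
\label{sharp}
For every $0<H<1$ there is a stationary and ergodic sequence with values in $\{-1,1\}$ such that
$\|S_n\|_{L^\infty}\le n^{H+o(1)}$ and
\begin{align*}
\lim_{N\to\infty}\frac{A_N}{\log N}=\frac{1-H}{2}.
\end{align*}
This sequence is centered and is not a coboundary. For its negative, the limit is $(1+H)/2$.
\end{prop}

In the construction the sums alternate between two regimes.
For a fraction $H$ of logarithmic time they decrease linearly.
For the remaining fraction $1-H$ they do not grow, and their sign is unbiased on average.

\begin{proof}
\emph{Step 1: a real valued sequence.}
For $k\ge2$ let $L_k=e^{k^2}$. Let $\psi_k$ be the continuous function on $\T=\R/\Z$ that falls linearly from $1$ to $0$
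on $[0,1-1/k]$ and rises linearly back to $1$ on $[1-1/k,1]$.
It is $k$-Lipschitz, and for $0\le y\le 1$ the set $\{\psi_k>y\}$ is an arc of length $1-y$.

Let $\tau$ be the rotation $u=(u_k)_{k\ge2}\mapsto(u_k+1/L_k)_{k\ge2}$ of the infinite torus $\T^\infty$.
Since $e$ is transcendental, the numbers $1,1/L_2,1/L_3,\dots$ are rationally independent.
So Haar measure is the only $\tau$-invariant probability, and we let $u$ have this distribution. Put
\begin{align*}
D_k(n)=\psi_k(u_k+n/L_k)-\psi_k(u_k),
\qquad
G_n=c\sum_{k\ge2}L_k^HD_k(n),
\end{align*}
where $1/c=\sum_{k\ge2}kL_k^{H-1}$. We have
\begin{align}
\label{Dk}
|D_k(n)|\le\min(1,kn/L_k).
\end{align}
Thus $G_1$ is a continuous function of $u$ with $|G_1|\le1$, and $G_n=\sum_{j=0}^{n-1}G_1\circ\tau^j$.

For $L_k\le n<L_{k+1}$ write
\begin{align*}
R=L_{k+1}/L_k=e^{2k+1},\qquad n=L_kR^t,\quad 0\le t<1.
\end{align*}
As $k\to\infty$, we have $\sum_{j<k}L_j^H=o(L_k^H)$ and $\sum_{j\ge k+2}jL_j^{H-1}=o(L_{k+1}^{H-1})$.
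Also $nL_{k+1}^{H-1}=L_k^HR^{t+H-1}$. Hence \eqref{Dk} gives, uniformly in $u$ and $t$,
\begin{align}
\label{two}
\frac{G_n}{cL_k^H}=D_k(n)+R^HD_{k+1}(n)+o(1+R^{t+H-1}).
\end{align}
In particular $\sup_u|G_n|=O(n^HR)\le n^{H+o(1)}$, because $\log R=O(\sqrt{\log n})$.

\emph{Step 2: the signs.} We claim that
\begin{align}
\label{claim}
\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{\PROB\{G_n>-2\}}{n}\le\frac{1-H}2 .
\end{align}
Fix $0<\eta<\min(H,1-H)/2$.

First let $1-H+\eta\le t\le1-\eta$, so that $n/L_{k+1}\le R^{-\eta}$.
With probability at least $1-1/(k+1)-R^{-\eta}$, the whole arc from $u_{k+1}$ to $u_{k+1}+n/L_{k+1}$
lies in the part where $\psi_{k+1}$ falls. The slope there is at most $-1$, so on this event
\begin{align*}
R^HD_{k+1}(n)\le-R^{t+H-1}\le-R^\eta .
\end{align*}
By \eqref{two}, this forces $G_n\le-2$ when $k$ is large. Thus $\PROB\{G_n>-2\}\to0$ uniformly in this range of $t$.

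Next let $\eta\le t\le1-H-\eta$. By \eqref{Dk}, $R^H|D_{k+1}(n)|\le(k+1)R^{-\eta}\to0$.
By \eqref{two}, there are constants $\varepsilon_k\to0$ such that $G_n>-2$ implies $D_k(n)>-\varepsilon_k$.
Given $u_k$, the last inequality says that $u_k+n/L_k$ belongs to a fixed arc of length at most
$\ell=1-\psi_k(u_k)+\varepsilon_k$.
In a block of $\lfloor L_k\rfloor$ consecutive values of $n$, this happens at most $L_k\ell+2$ times.
Since $\EXP\{\ell\}=1/2+\varepsilon_k$, the average of $\PROB\{G_n>-2\}$ over such a block is at most $1/2+o(1)$.
As $n\ge L_kR^\eta$, the weights $1/n$ vary by a factor $1+o(1)$ within a block, and an incomplete block has total weight $o(1)$.
So this range contributes at most $(1/2+o(1))(1-H)\log R$ to the sum in \eqref{claim}.

The remaining values of $t$ form three intervals of total length $4\eta$. Altogether,
\begin{align*}
\sum_{L_k\le n<L_{k+1}}\frac{\PROB\{G_n>-2\}}{n}\le\Big(\frac{1-H}2+4\eta+o(1)\Big)\log\frac{L_{k+1}}{L_k}.
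\end{align*}
Sum over $k$, use $\log L_{k+1}/\log L_k\to1$, and let $\eta\downarrow0$. This proves \eqref{claim}.

\emph{Step 3: rounding.} The map
\begin{align*}
(u,y)\mapsto\Big(\tau u,\ y+\frac{1+G_1(u)}2\Big)
\end{align*}
is a homeomorphism of the compact metric space $\T^\infty\times\T$, so it has an ergodic invariant probability.
Under this probability, $u$ still has the Haar distribution. Represent $y$ in $[0,1)$ and set
\begin{align*}
Z_1=2\Big\lfloor y+\frac{1+G_1(u)}2\Big\rfloor-1\in\{-1,1\}.
\end{align*}
Evaluating this function along the orbit defines a stationary and ergodic sequence, with
\begin{align*}
S_n=2\Big\lfloor y+\frac{n+G_n}2\Big\rfloor-n,\qquad |S_n-G_n|<2 .
\end{align*}
Hence $\|S_n\|_{L^\infty}\le n^{H+o(1)}$, and so $\EXP\{Z_1\}=0$.
Moreover, \eqref{claim} holds with $\PROB\{S_n\ge0\}$ in place of $\PROB\{G_n>-2\}$.
Since $(1-H)/2<1/2$, Proposition \ref{dich} (ii) shows that the sequence is not a coboundary.
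Corollary \ref{corH} now gives the matching lower bound. So the logarithmic averages of both $\PROB\{S_n>0\}$ and
$\PROB\{S_n\ge0\}$ tend to $(1-H)/2$, and those of $\PROB\{S_n<0\}$ tend to $(1+H)/2$.
\end{proof}

\begin{remark}
In this example $\PROB\{S_n>0\}\to0$ uniformly on intervals whose endpoints have ratio tending to infinity.
Its Ces\`aro means therefore have lower limit $0$.
Thus the logarithmic averages in \eqref{answer} cannot be replaced by ordinary ones.
\end{remark}

\section{Lindley process}\label{sec4}

We first recall the construction of Loynes \cite{Loy62}.
Let $S'_0=0$ and $S'_n=Z_0+\dots+Z_{-n+1}$, so $S'_n$ has the same distribution as $S_n$. Suppose that
\begin{align}
\label{loy}
V^*:=\sup_{n\ge0}S'_n<\infty\quad\mbox{and}\quad\inf_{n\ge1}S_n=-\infty\qquad\mbox{a.s.}
\end{align}
Since $V^*\circ T=(V^*+Z_1)^+$, the process $X_n(V^*)=V^*\circ T^n$ is stationary, and it is ergodic if $\{Z_i\}$ is. Furthermore,
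\begin{align*}
X_n(v)=S_n+\max\Big(v,-\min_{1\le j\le n}S_j\Big),\quad n\ge1 .
\end{align*}
Hence, for every random $V\geq 0$, a.s.\ $X_n(V)=X_n(V^*)$ for all large $n$.
For ergodic inputs, \eqref{loy} thus implies strong stability, and even forward coupling.

The input $Z_1=0$ has $A=0$ and $X_n(v)=v$, so it has to be excluded.

\begin{theorem}
\label{lindley}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary and ergodic with $\PROB\{Z_1\ne0\}>0$.
Each of the following conditions implies \eqref{loy}, and hence strong stability:
\begin{itemize}
\item[(i)] $A<\infty$, and at least one of $\EXP\{Z_1^+\}$ and $\EXP\{Z_1^-\}$ is finite;
\item[(ii)] $\sum_{n=1}^\infty\PROB\{S_n>0\}<\infty$.
\end{itemize}
Conversely, let $q_n>0$ be nonincreasing with $\sum_nq_n=\infty$. Then there is a stationary $1$-dependent sequence
such that $\PROB\{S_n>0\}\le q_n$ for all $n$, but $X_n(V)\to\infty$ in probability for every initial value $V$.
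\end{theorem}

Taking $q_n=1/n$ gives an unstable Lindley process with $A<\infty$.
So the guess in \cite{GLR} needs the existence of the mean. Without it, (ii) is the best possible
monotone bound on the probabilities $\PROB\{S_n>0\}$.

\begin{proof}
(i) If $\EXP\{Z_1\}\in(0,\infty]$, then $\PROB\{S_n>0\}\to1$ by the ergodic theorem, so $A=\infty$.
If $\EXP\{Z_1\}=0$, then $A=\infty$ by Corollary \ref{cor0}.
Hence $\EXP\{Z_1\}\in[-\infty,0)$. Then $S_n$ and $S'_n$ both tend to $-\infty$ a.s., which gives \eqref{loy}.

(ii) By the Borel--Cantelli lemma, a.s.\ $S_n\le0$ and $S'_n\le0$ for all large $n$.
So $V^*$ and $\sup_nS_n$ are finite a.s.
By Proposition \ref{dich} (ii) the sequence is not a coboundary, and then part (i) gives
\begin{align*}
\PROB\{\sup_n|S_n|\le K\}\le\inf_n\PROB\{|S_n|\le K\}=0
\end{align*}
for every $K$. Therefore $\inf_nS_n=-\infty$ a.s.

For the converse put $r_n=\min(q_n,1/n)$. This sequence decreases to $0$, and $\sum_nr_n=\infty$ by Cauchy's
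condensation test. Let $\{Y_i\}$ be i.i.d.\ positive integers with $\PROB\{Y_0>n\}=r_n$ for $n\ge1$, and set
\begin{align*}
Z_n=Y_{n-1}-Y_n-1 .
\end{align*}
Then $S_n=Y_0-Y_n-n$, so $\PROB\{S_n>0\}\le r_n\le q_n$.
On the other hand, $S'_n=Y_{-n}-Y_0-n$. Since $\sum_nr_{2n}=\infty$, a.s.\ $Y_{-n}>2n$ infinitely often,
and so $\sup_nS'_n=\infty$ a.s.
Finally, $X_n(V)\ge X_n(0)$, and $X_n(0)$ has the same distribution as $\max_{0\le j\le n}S'_j$.
\end{proof}

\begin{remark}
For nonzero integrable i.i.d.\ inputs, $A<\infty$ is equivalent to $\EXP\{Z_1\}<0$. For ergodic inputs it is strictly stronger.
Consider the stationary regenerative sequence whose cycles consist of $M$ values $1$ followed by $2M$ values $-1$,
where $\EXP\{M\}<\infty=\EXP\{M\log M\}$. Its mean is $-1/3$. However,
\begin{align*}
\PROB\{S_n>0\}\ge\PROB\{Z_1=\dots=Z_n=1\}=\frac{\EXP\{(M-n+1)^+\}}{3\EXP\{M\}},
\end{align*}
and hence $A=\infty$.
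\end{remark}

\section{Discrete-time queue}\label{sec5}

Consider a server that can complete one job in each time slot, and let $Z_n+1$ be the number of arrivals in slot $n$.
The queue length then follows \eqref{lin}. If $\EXP\{Z_1\}<0$, the stationary probability that a slot is idle is $-\EXP\{Z_1\}$.
Put
\begin{align*}
\bar A=\sum_{n=1}^\infty\frac{\PROB\{S_n\ge0\}}{n}\ge A.
\end{align*}
For i.i.d.\ arrivals the idle probability equals $e^{-\bar A}$, by the ladder identities in Chapter XII of Feller \cite{Fel71}.
Under arbitrary ergodic dependence, it is at least half the square of this expression.

\begin{theorem}
\label{idle}
Assume that $\{Z_i\}_{-\infty}^{\infty}$ is stationary, ergodic, integrable and integer valued, with $\bar A<\infty$. Then
\begin{align}
\label{drift}
-\EXP\{Z_1\}\ge\frac12\,e^{-A-\bar A}\ge\frac12\,e^{-2\bar A}.
\end{align}
There are such sequences with $Z_1\ge-1$ and arbitrarily large $\bar A$ for which $-\EXP\{Z_1\}\le e^3e^{-2\bar A}$.
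\end{theorem}

Thus the exponent $2$ is optimal. We do not determine the best constant factor.

\begin{proof}
For $0<s<1$ and $0\le\xi\le\pi$ let
\begin{align*}
Q_s(\xi)=\sum_{k=1}^\infty s^k\sin k\xi=\frac{s\sin\xi}{1-2s\cos\xi+s^2}\ge0 .
\end{align*}
Termwise integration shows that, for $x\in\Z$,
\begin{align*}
\frac2\pi\int_0^\pi Q_s(\xi)\sin(\xi x)\,d\xi=\sgn(x)s^{|x|},
\qquad
\int_0^\pi Q_s(\xi)\,d\xi=\log\frac{1+s}{1-s}.
\end{align*}
Therefore \eqref{sine} gives
\begin{align*}
-\sum_{n=1}^Nw_n\EXP\{\sgn(S_n)s^{|S_n|}\}\le\log\frac{2}{1-s}.
\end{align*}
Use the inequality $s^{|x|}\le-\sgn(x)s^{|x|}+\IND_{\{x>0\}}+\IND_{\{x\ge0\}}$, and let $N\to\infty$. We obtain
\begin{align*}
\sum_{n=1}^\infty\frac{\EXP\{s^{|S_n|}\}}{n}\le A+\bar A+\log\frac2{1-s}.
\end{align*}
Fix $\mu>|\EXP\{Z_1\}|$. By the $L^1$ ergodic theorem, $\EXP\{|S_n|\}\le\mu n+C$ for some $C$ and all $n$.
Jensen's inequality gives $\EXP\{s^{|S_n|}\}\ge s^{\mu n+C}$, and so
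\begin{align*}
s^C\log\frac1{1-s^\mu}-\log\frac1{1-s}\le A+\bar A+\log2 .
\end{align*}
The left-hand side tends to $-\log\mu$ as $s\uparrow1$.
Letting $\mu\downarrow|\EXP\{Z_1\}|$, we get $|\EXP\{Z_1\}|\ge e^{-A-\bar A}/2$.
A positive mean would imply $\bar A=\infty$, so \eqref{drift} follows.

For the last assertion take an integer $L\ge2$. Consider the sequence of period $L$, with uniformly distributed phase,
that has one value $L-2$ and $L-1$ values $-1$ in each period. It is stationary and ergodic with mean $-1/L$.
Let $n=kL+r\ge1$, where $0\le r<L$. Then $S_n=L-1-k-r$ with probability $r/L$, and $S_n=-k-r<0$ otherwise. Hence
\begin{align*}
\bar A\le\sum_{r=1}^{L-1}\frac1L+\sum_{k=1}^{L-1}\sum_{r=1}^{L-1}\frac{r}{kL^2}\le\frac32+\frac12\log L ,
\end{align*}
that is, $1/L\le e^3e^{-2\bar A}$. By \eqref{drift}, $\bar A\to\infty$ as $L\to\infty$.
\end{proof}

\section{Self-similar processes}\label{sec6}

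A real valued process $\{W_t\}_{t\ge0}$ is \emph{$H$-self-similar with stationary increments} ($H$-sssi) if,
for all $c>0$ and $s\ge0$, both $\{c^{-H}W_{ct}\}$ and $\{W_{s+t}-W_s\}$ have the same finite dimensional distributions as $\{W_t\}$.
Such processes arise as scaling limits of stationary sums, see Samorodnitsky and Taqqu \cite{SaTa94}.
O'Brien and Vervaat \cite{OBVe83} studied the restrictions that these properties place on the law of $W_1$.
Among other results, for $H\ne1$ they bounded the concentration function of $\log W_1^+$ in terms of $H$ alone.
Theorem \ref{key} gives the exact range of the positivity parameter $\PROB\{W_1>0\}$.

\begin{theorem}
\label{sssi}
Let $0<H<1$. Every $H$-sssi process satisfies
\begin{align*}
|\PROB\{W_1>0\}-\PROB\{W_1<0\}|\le H .
\end{align*}
Over all $H$-sssi processes with $\PROB\{W_1=0\}=0$, the values of $\PROB\{W_1>0\}$ form exactly the interval
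$[(1-H)/2,(1+H)/2]$.
\end{theorem}

No assumption is made on moments, ergodicity or sample paths.

\begin{proof}
The sequence $Z_n=W_n-W_{n-1}$, $n\geq 1$, is stationary, so it has a two-sided stationary extension.
Its partial sum $S_n$ has the same law as $n^HW_1$.
Put $\varphi(y)=\EXP\{g(yW_1)\}$ and $\kappa=\EXP\{\sgn W_1\}$.
Then $|\varphi|\le1$, $\varphi(y)\to\kappa$ as $y\to\infty$, and $\varphi(y)\to0$ as $y\to0$.
Theorem \ref{key} with $a=1$ and $b=N^H$ gives
\begin{align*}
\left|\sum_{n=1}^Nw_n\varphi(n^H)-\sum_{n=1}^Nw_n\varphi\big((n/N)^H\big)\right|\le H\log N .
\end{align*}
The first sum is $(\kappa+o(1))\log N$. The second is $o(\log N)$, since for each fixed $\varepsilon>0$
the terms with $n>\varepsilon N$ have bounded total weight. Hence $|\kappa|\le H$.

It remains to attain every value in the interval. Let $\alpha=1/(1+H)\in(1/2,1)$ and $0\le p\le1$.
Let $\{(u_j,m_j)\}$ be a Poisson process on $\R\times(0,\infty)$ with intensity $du\,m^{-1-\alpha}dm$.
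Mark its points with independent signs $\varepsilon_j$, where $\PROB\{\varepsilon_j=1\}=p$. Define
\begin{align*}
W_t=\sum_j\varepsilon_jm_jk_t(u_j),\qquad k_t(u)=\frac1{t-u}+\frac1u=\frac{t}{u(t-u)} .
\end{align*}
This is a linear fractional stable motion \cite{SaTa94} with $H-1/\alpha=-1$.
For each $t$ the series converges absolutely a.s., because
\begin{align*}
\iint\min(1,m|k_t(u)|)\,m^{-1-\alpha}\,dm\,du=\frac1{\alpha(1-\alpha)}\int|k_t(u)|^\alpha\,du<\infty .
\end{align*}
The increments are stationary since $k_{s+t}(u)-k_s(u)=k_t(u-s)$.
The map $(u,m)\mapsto(cu,c^{1/\alpha}m)$ preserves the intensity, and $k_{ct}(cu)=k_t(u)/c$.
So $W$ is self-similar with index $1/\alpha-1=H$.

The kernel $k_1$ is positive on $(0,1)$ and negative outside $[0,1]$. Two beta integrals give
\begin{align*}
c_+&:=\int (k_1^+)^\alpha\,du=\int_0^1\frac{du}{(u(1-u))^{\alpha}}=\frac{\Gamma(1-\alpha)^2}{\Gamma(2-2\alpha)},\\
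c_-&:=\int (k_1^-)^\alpha\,du=2\int_1^\infty\frac{du}{(u(u-1))^{\alpha}}=\frac{2\,\Gamma(1-\alpha)\Gamma(2\alpha-1)}{\Gamma(\alpha)}.
\end{align*}
By Euler's reflection formula,
\begin{align*}
\frac{c_+}{c_-}=\frac{\sin(\pi(2\alpha-1))}{2\sin(\pi\alpha)}=-\cos(\pi\alpha).
\end{align*}
Consequently $W_1$ is strictly $\alpha$-stable, with skewness parameter
\begin{align*}
\beta=(2p-1)\,\frac{c_+-c_-}{c_++c_-}=-(2p-1)\cot^2\frac{\pi\alpha}2 .
\end{align*}
In particular it has no atom at zero. By Zolotarev's formula \cite{Zol86}, a strictly stable law with index $\alpha\ne1$
and skewness $\beta$ gives mass $1/2+(\pi\alpha)^{-1}\arctan(\beta\tan(\pi\alpha/2))$ to $(0,\infty)$. Thus
\begin{align*}
\PROB\{W_1>0\}=\frac12-\frac1{\pi\alpha}\arctan\Big((2p-1)\cot\frac{\pi\alpha}2\Big).
\end{align*}
For $p=1$ this equals $1/2-(1-\alpha)/(2\alpha)=(1-H)/2$, and for $p=0$ it equals $(1+H)/2$.
By continuity in $p$, every intermediate value occurs.
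\end{proof}

\end{document}
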